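# Sharp limits for shortening simultaneous confidence intervals by model averaging

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The confidence intervals that Hjort & Claeskens (2003) and Claeskens & Carroll (2007) attach to model averaging estimators are as long as those of the full model. We ask how much a submodel can save when intervals for $m$ focus parameters must be valid simultaneously, and hence after any selection among them. We work in the normal limit experiment of those papers. For every family of focus parameters, an average with fixed weights that gives the full model weight at least one half admits valid intervals whose expected half-width exceeds the unknown quantile of its own error by at most a constant. When a reduced model of fixed dimension holds, this halves the usual simultaneous critical value, up to an additive constant. For weakly correlated estimators and $m\to\infty$, neither the weight nor the factor one half can be lowered. For independent estimators we construct a single procedure that is asymptotically the smallest valid one, up to a mean excess of order $(\log\log m)^2$, under every distribution of the standardized parameters on a range of order $(\log m)^2$.

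*Some key words:* Adaptive confidence set; Bonferroni interval; Detection boundary; Frequentist model averaging; Local misspecification; Post-selection inference; Semiparametric model.

## 1. INTRODUCTION

We consider models with a loglikelihood of the form

$$\sum_{i=1}^n \mathcal L\{Y_i,Z_i,\beta,\theta(X_i)\},\qquad \beta=(\alpha^{\rm T},\gamma^{\rm T})^{\rm T},\tag{1}$$

where $\theta$ is an unknown function and some components of $\gamma$ may be superfluous. Claeskens & Carroll (2007), extending Hjort & Claeskens (2003), reduced model selection and averaging in (1) to a normal problem. Their confidence interval has the right coverage, but it is asymptotically the full-model interval; see Kabaila & Leeb (2006) for the parametric case. When the data also decide which of $m$ parameters is reported, the standard remedy is to widen all full-model intervals until they hold simultaneously (Berk et al., 2013; Bachoc et al., 2020). The submodels then contribute nothing to precision.

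Our aim is to find out how much they can contribute without any loss of coverage. In the normal problem, a correct reduced model of fixed dimension always saves half of the simultaneous critical value, up to an additive constant. For many weakly correlated estimators no procedure saves more. For many independent estimators, with parameters drawn from an arbitrary distribution on a slowly growing range, we find the asymptotically smallest valid intervals.

Most earlier results concern other kinds of confidence statement. Pratt (1961) minimized the expected length of one interval at a chosen point, and Brown et al. (1995) did the same for volume. Yu & Hoff (2018) and Hoff & Yu (2019) shorten many intervals under individual coverage, and Armstrong et al. (2022) do so under average coverage. Euclidean confidence balls are treated by Li (1989), Beran & Dümbgen (1998) and Baraud (2004). Zrnic & Fithian (2024) reduce the simultaneous correction by using knowledge of the selection rule. Closest to our question, Genovese & Wasserman (2008) show that simultaneous bands cannot adapt in order of magnitude, and therefore change the target of coverage. We keep the target and determine the leading constant.

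Several of our tools are borrowed. Adding artificial noise to estimate a risk without bias is the idea behind the coupled bootstrap (Oliveira et al., 2021). Our lower bounds use sparse mixtures of the kind studied by Ingster (1997) and Donoho & Jin (2004). The procedure of §4.1 optimizes over a confidence set for a mixing distribution, as do Ignatiadis & Wager (2022).

## 2. DEFINITIONS AND MODEL ASSUMPTIONS

Let $\beta_0=(\alpha_0^{\rm T},0^{\rm T})^{\rm T}\in\mathbb R^p$, and let the true value be $\beta_n=\beta_0+b/\sqrt n$. Write $\mathcal S$ for the semiparametric information matrix at $\beta_0$, and $\hat\beta_S$ for the estimator in submodel $S$. Under their regularity conditions, the expansions of Claeskens & Carroll (2007, Theorems 1–4) can be written as

$$W_n=n^{1/2}\mathcal S^{1/2}(\hat\beta_{\rm full}-\beta_0)\to N_p(\xi,I),\qquad n^{1/2}\mathcal S^{1/2}(\hat\beta_S-\beta_0)=P_SW_n+o_P(1).\tag{2}$$

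Here the convergence is in distribution, $\xi=\mathcal S^{1/2}b$, and $P_S$ is the orthogonal projection onto the values of $\xi$ allowed by model $S$.

Until §4.2 we work in the limit experiment

$$W=\xi+N,\qquad N\sim N_p(0,I),\qquad \xi\in\mathbb R^p.\tag{3}$$

It is exact for normal linear regression with known variance.

Let the focus parameters $\mu_1(\beta),\ldots,\mu_m(\beta)$ have nonzero gradients $\dot\mu_j$ at $\beta_0$. Put $\kappa_j=|\mathcal S^{-1/2}\dot\mu_j|$ and $u_j=\mathcal S^{-1/2}\dot\mu_j/\kappa_j$. The standardized parameters, their full-model estimators and the correlations of these estimators are

$$\nu_j=u_j^{\rm T}\xi,\qquad T_j=u_j^{\rm T}W,\qquad R_{ij}=u_i^{\rm T}u_j.$$

The unit vectors $u_j$ are arbitrary, and $m$ may exceed $p$. They may represent single coefficients, pairwise contrasts, or all coefficients in all submodels. We write

$$\|x\|=\max_{j\le m}|u_j^{\rm T}x|,\qquad a=(2\log m)^{1/2}.$$

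The seminorm $\|x\|$ is at most the Euclidean norm $|x|$. For a subset of the line, $|\cdot|$ denotes Lebesgue measure.

Fix $\varepsilon\in(0,1/2]$. A family of closed intervals $C_1,\ldots,C_m$, possibly randomized or empty, is called *honest* if

$${\rm pr}_\xi(\nu_j\in C_j\text{ for all }j)\ge1-\varepsilon\quad\text{for every }\xi.\tag{4}$$

This is equivalent to requiring that $C_{\hat\jmath}$ cover $\nu_{\hat\jmath}$ with probability at least $1-\varepsilon$, for every $\xi$ and every selection rule $\hat\jmath$. The standard honest intervals are $T_j\pm K$, where $K$ is the $(1-\varepsilon)$-quantile of $\|N\|$. In statements with $m\to\infty$, the dimension $p$, the vectors $u_j$ and the parameter $\xi$ may all depend on $m$.

A model average with fixed weights $c_S\ge0$, summing to one, estimates $\xi$ by $AW$, where $A=\sum_Sc_SP_S$. This matrix is symmetric with $0\le A\le I$. If the full model has weight at least one half, then $A\ge I/2$.

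## 3. RESULTS FOR MODEL AVERAGING

### 3.1. Introduction

The error $AW-\xi$ has an unknown mean, so its distribution cannot be estimated consistently; see Pötscher (2006). For a confidence statement, however, one draw from that distribution is nearly enough, because $\|AW-\xi\|$ has variance at most one whatever the value of $m$. The following lemma shows when such a draw is available.

LEMMA 1. *Let $A$ be symmetric with $0\le A\le I$. There is a randomized statistic that has the distribution of $AW-\xi$ for every $\xi$ if and only if $A\ge I/2$. In that case one such statistic is*

$$(A-I)W+(2A-I)^{1/2}N',$$

*where $N'\sim N_p(0,I)$ is independent of $W$.*

*Proof.* The displayed vector is normal with mean $(A-I)\xi$ and covariance matrix $(A-I)^2+2A-I=A^2$, as is $AW-\xi$.

Conversely, let $v$ be a unit eigenvector of $A$ with eigenvalue $w$. The Kullback–Leibler divergence between the laws of $v^{\rm T}(AW-\xi)$ at $\xi=0$ and $\xi=v$ is $(1-w)^2/(2w^2)$. For a randomized statistic this cannot exceed the divergence between the laws of $W$, which is $1/2$. Hence $w\ge1/2$. □

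We use three standard facts about an $L$-Lipschitz function $F$ of $N$ (Boucheron et al., 2013, Chs 3, 5 and 10). For $c\ge0$ and any median ${\rm med}(F)$,

$${\rm var}(F)\le L^2,\qquad {\rm pr}(F\ge EF+c)\le e^{-c^2/(2L^2)},\qquad {\rm pr}\{F\le{\rm med}(F)+c\}\ge\Phi(c/L).\tag{5}$$

### 3.2. Main results

Let $A_1,A_2,\ldots$ be a finite list of symmetric matrices with $I/2\le A_k\le I$, and let $\pi_k>0$ satisfy $\sum_k\pi_k\le1$. Define

$$H_k(w)=E\|(A_k-I)w+(2A_k-I)^{1/2}N'\|,\qquad r_k=H_k(W)+\tfrac32\left(2\log\frac1{\varepsilon\pi_k}\right)^{1/2}.$$

Let $K_k(\xi)$ be the $(1-\varepsilon)$-quantile of $\|A_kW-\xi\|$. It is the half-width that one would use if the bias of the $k$th estimator were known.

**THEOREM 1.** *The following statements hold for every family $u_1,\ldots,u_m$ and every $\xi$.*

*(i) With probability at least $1-\varepsilon$, $\|A_kW-\xi\|<r_k$ for all $k$. Thus the intervals $u_j^{\rm T}A_{\hat k}W\pm r_{\hat k}$ are honest for any data-dependent choice $\hat k$.*

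*(ii) We have $E\{H_k(W)\}\le K_k(\xi)+1$ and ${\rm var}\{H_k(W)\}\le1/4$.*

*(iii) If $A_k=(I+P)/2$, where $P$ is an orthogonal projection of rank $d$, then*

$$E\{H_k(W)\}\le\tfrac12\left\{K+1+d^{1/2}+\|(I-P)\xi\|\right\}.$$

*Proof.* As functions of $N$, the variables $\|A_kW-\xi\|$ and $H_k(W)$ are Lipschitz with constants $1$ and $1/2$. By Lemma 1 they have the same mean. By (5), their difference reaches $r_k-H_k(W)$ with probability at most $\varepsilon\pi_k$. Summing over $k$ proves (i).

A mean and a median differ by at most a standard deviation, and $\varepsilon\le1/2$. Together with the variance bound in (5), this proves (ii). The same argument gives $E\|N\|\le K+1$.

For (iii), use the identity $2(A_kW-\xi)=N+PN-(I-P)\xi$ and the bound $E\|PN\|\le E|PN|\le d^{1/2}$. □

For example, let the list consist of $I$ and $(I+P_{\rm red})/2$, each with $\pi_k=1/2$, and choose the smaller $r_k$. The half-width never exceeds $K+O(1)$. Under a reduced model of fixed dimension its expectation is at most $K/2+O(1)$. The constants do not depend on the family of focus parameters.

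If the focus parameters depend on $\gamma$ only, their reduced-model estimates are zero and the equally weighted average is $T_j/2$. For this centre there is a closed form, which needs no simultaneous critical value.

**THEOREM 2.** *For every family $u_1,\ldots,u_m$, the intervals*

$$\frac{T_j}2\ \pm\ \left\{\frac12\max_{i\le m}|T_i|+\Phi^{-1}(1-\varepsilon)\right\}\qquad(j=1,\ldots,m)\tag{6}$$

*are honest.*

*Proof.* We have

$$\|\xi-W/2\|-\|W\|/2=(\|\xi-N\|-\|\xi+N\|)/2.$$

The right-hand side is an odd function of $N$, so zero is a median. It is also 1-Lipschitz. Apply the last inequality in (5). □

The next result shows that the factor one half is not an artefact of averaging. It holds at every parameter value, even for a procedure designed for that value. Its proof is in the Appendix.

**THEOREM 3.** *Let $m\to\infty$, and suppose that $\max_j\sum_iR_{ij}^2=m^{o(1)}$. Fix $\eta\in(0,1/2)$. For any honest intervals and any $\xi$, with ${\rm pr}_\xi$-probability at least $1-\varepsilon-o(1)$,*

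$$C_j\supset\left[\nu_j-(\tfrac12-\eta)a,\ \nu_j+(\tfrac12-\eta)a\right]$$

*for at least $(1-\eta)m$ indices $j$.*

The probability $1-\varepsilon$ cannot be raised, since an honest procedure may return empty intervals with probability $\varepsilon$.

COROLLARY 1. *Under the assumption of Theorem 3, $K/a\to1$. At $\xi=0$ the intervals (6) have half-width $\{1/2+o_P(1)\}K$. For fixed $w<1/2$, no honest family has mean half-width at most $wK$ with probability greater than $\varepsilon+o(1)$.*

*Proof.* A union bound gives $\|N\|\le\{1+o_P(1)\}a$. Theorem 3, applied at $\xi=0$ to (6) with arbitrarily small $\varepsilon$ and $\eta$, gives the reverse inequality. Thus $\|N\|/a\to1$ in probability, which proves the first two claims. The third follows from Theorem 3. □

At $\xi=0$, the maximal error of the estimators $wT_j$ has $(1-\varepsilon)$-quantile $wK$. In the setting of the corollary, therefore, honest intervals can match this quantile to first order exactly when the weight $w$ on the full model is at least one half.

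## 4. ADAPTATION AND SEMIPARAMETRIC INFERENCE

### 4.1. Data-dependent critical values

A single large coefficient lengthens all the intervals (6). We now remove this defect. The multiplicity correction needed at a candidate value $t$ depends on the number of parameters near $t$, and the data give an upper confidence bound for that number.

Let $m\ge3$ and $B=(\log m)^2$. Divide $[-2B,2B)$ into $\lceil4Ba\rceil$ equal blocks, and divide each block into $8\lceil\log m\rceil^2$ equal half-open cells. Call the cell width $\Delta$. Adding the two remaining half-lines gives a partition of the line into $M=O\{(\log m)^{9/2}\}$ cells. Let $J_t$ be the cell containing $t$, and let $N_J$ be the number of $T_j$ in cell $J$.

For a distribution $G$, let $f_G$ be its convolution with the standard normal density $\phi$, and write $f_G(J)=\int_Jf_G$. With $\lambda$ the largest eigenvalue of $R$, define

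$$\hat{\mathcal G}=\left\{G:\ \sum_J\left[N_J^{1/2}-\{mf_G(J)\}^{1/2}\right]^2\le\frac{2\lambda M\log m}{\varepsilon}\right\},$$

$$\hat n(J)=\max\Big\{1,\ \sup_{G\in\hat{\mathcal G}}mG(J)\Big\},\qquad c(x)=\{2\log(2Mx/\varepsilon)\}^{1/2}.$$

We put $\hat n(J)=1$ if $\hat{\mathcal G}$ is empty. Let $\hat C_j$ be the smallest closed interval containing

$$\big\{t:\ |T_j-t|\le c\{\hat n(J_t)\}\big\}.\tag{7}$$

Since $c(m)=a+o(1)$, this interval never extends more than $o(1)$ beyond the Bonferroni interval.

**THEOREM 4.** *(i) The intervals $\hat C_j$ are honest for every $m\ge3$ and every $R$.*

*(ii) Let $m\to\infty$ with $\lambda=m^{o(1)}$. Suppose that, for some $\eta_m\to0$, at most $m^{\eta_m}$ of the $|\nu_j|$ exceed $\eta_ma$. Then*

$$\max_j|\hat C_j|\le\{1+o_P(1)\}a.$$

*Moreover, for each $\eta>0$, the intervals with $|T_j|\ge(1+\eta)a$ have maximal length $o_P(a)$.*

The exceptional parameters in (ii) may have any positions and any sizes. Since $\sum_iR_{ij}^2\le\lambda$, Theorem 3 applies, and the length $a$ is optimal. The standard intervals have length $\{2+o(1)\}a$.

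For independent estimators, the optimality of $\hat C_j$ does not require sparsity. Let ${\rm pr}_G$ denote probability when $\xi=\sum_j\nu_ju_j$ and the $\nu_j$ are drawn independently from $G$. A competitor may use knowledge of $G$, but it must satisfy (4).

**THEOREM 5.** *Let $R=I$ and $m\to\infty$. There is a constant $C_0$, depending only on $\varepsilon$, such that*

$${\rm pr}_G\left\{\frac1m\sum_{j=1}^m|\hat C_j\setminus C_j|\le C_0(\log\log m)^2\right\}\ge1-\varepsilon-o(1),$$

*uniformly over all distributions $G$ on $[-B,B]$ and all honest families $C_1,\ldots,C_m$.*

By Theorem 3 the mean length is at least of order $(\log m)^{1/2}$, so the excess is of smaller order. In this sense every honest family contains the family $\hat C_j$.

COROLLARY 2. *Let $R=I$, $m\to\infty$ and $G$ be fixed. If $G$ has bounded support, the mean length of the $\hat C_j$ is at most $\{1+o_P(1)\}a$. If $G$ has density $e^{-|t|}/2$, every honest family has mean length at least $\{2-o(1)\}a$, with probability at least $1-\varepsilon-o(1)$.*

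Thus the Bonferroni length can be halved in the first case, and cannot be improved to first order in the second. The proofs for this subsection are in the Appendix.

### 4.2. Limit results in the semiparametric model

We return to (1), with $p$ and $m$ fixed and the $\mu_j$ continuously differentiable. Consider finitely many weight vectors $(c_{kS})$, each giving the full model weight at least one half, and put $\hat\mu_{jk}=\sum_Sc_{kS}\mu_j(\hat\beta_S)$.

Let $\hat{\mathcal S}$ estimate $\mathcal S$ consistently. Estimate $\kappa_j$, $u_j$ and $A_k$ from $\hat{\mathcal S}$ and the gradients at $\hat\beta_{\rm full}$. Define $\hat r_k$ by inserting these estimates in $r_k$ and replacing $(A_k-I)W$ by

$$n^{1/2}\hat{\mathcal S}^{1/2}\Big(\sum_Sc_{kS}\hat\beta_S-\hat\beta_{\rm full}\Big).$$

**THEOREM 6.** *(i) Under (2), for any data-dependent $\hat k$, the joint coverage probability of the intervals $\hat\mu_{j\hat k}\pm n^{-1/2}\hat\kappa_j\hat r_{\hat k}$ has lower limit at least $1-\varepsilon$.*

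*(ii) Suppose that (1) contains a parametric submodel, indexed by $\beta$, that is locally asymptotically normal at $\beta_0$ with information $\mathcal S$. Consider any intervals whose joint coverage in this submodel has lower limit at least $1-\varepsilon$ for every $b$. Centre their endpoints at $\mu_j(\beta_0)$ and multiply by $n^{1/2}/\kappa_j$. Along a subsequence, and for every $b$, these endpoints converge in distribution in $[-\infty,\infty]^{2m}$ to those of an honest family in (3).*

*Proof.* For (i), the delta method and the continuous mapping theorem show that the variables $n^{1/2}\{\hat\mu_{jk}-\mu_j(\beta_n)\}/\hat\kappa_j$ and $\hat r_k$ converge jointly to $u_j^{\rm T}(A_kW-\xi)$ and $r_k$. The event in Theorem 1(i) is open, so the portmanteau theorem applies.

For (ii), compactness gives a subsequence along which the endpoints and the central sequence converge jointly at $b=0$. Le Cam's third lemma gives convergence at every $b$. By the asymptotic representation theorem (van der Vaart, 1998, Ch. 9), the limits are the laws of one randomized statistic in (3). Coverage is a closed condition on the endpoints and the parameter, so (4) holds in the limit. □

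Part (ii) shows that the lower bounds apply to the limits of all such semiparametric procedures, whether or not they use profile likelihood.

## 5. NUMERICAL EXAMPLE

Take $m$ independent coefficient estimators and $\varepsilon=0.05$. Under the reduced model, $\max_j|T_j|$ has distribution function $\{2\Phi(x)-1\}^m$. The following values are computed from this formula.

| $m$ | $10$ | $10^2$ | $10^3$ | $10^6$ |
|---|---|---|---|---|
| Standard half-width $K$ | 2.80 | 3.47 | 4.05 | 5.45 |
| Median half-width of (6) | 2.56 | 3.00 | 3.34 | 4.13 |
| Ratio | 0.91 | 0.86 | 0.82 | 0.76 |

There is already a gain with ten coefficients. The ratio approaches one half slowly, because of the additive term $1.645$ in (6). Both families have joint coverage at least 95% at all parameter values. The intervals (6) become the longer ones when the reduced model fits badly, a case that Theorem 1 handles by including the full model in the list.

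## 6. DISCUSSION

One half is the best factor that holds for all families of focus parameters. Particular families allow more. If all unit vectors are included, the intervals describe a Euclidean ball, whose radius at a given point can be of order $p^{1/4}$ instead of $p^{1/2}$ (Li, 1989; Baraud, 2004). We have not determined the best factor for each strongly dependent family.

The constant in Theorem 3 has a simple explanation. Move $m^{1/4}$ parameters by slightly less than $a/2$. The change is undetectable, since it lies below the point $(3/4,1/4)$ of the detection boundary of Ingster (1997) and Donoho & Jin (2004). Yet enough parameters have moved for noise to cancel the shift in some of them. These could be almost any of the unremarkable coordinates, so almost every interval must allow for the shift.

The results with $m\to\infty$ concern the limit experiment, so for model (1) they let $n$ grow first. Theorem 5 requires independence and parameters in $[-B,B]$. The intervals of §4.1 serve to show that the bounds are attained, and their constants have not been tuned for moderate $m$.

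## APPENDIX

### *Technical details*

Throughout, $C$ denotes a constant that may depend on $\varepsilon$ and may change between appearances. Asymptotic inequalities are for sufficiently large $m$.

*The lower bound under weak dependence.* Put $\rho=\max_j\sum_iR_{ij}^2$, $t=(1-\eta)/2$ and $\tau=ta$. Choose $\zeta\in(0,\eta]$ such that

$$2t^2(1+2\zeta)+\zeta<1/2.\tag{A1}$$

Let $s_1,\ldots,s_m$ be independent, each equal to $1$ or $-1$ with probability $\vartheta/2$ apiece and to zero otherwise, where $\vartheta=m^{-3/4}$. Let $Q$ be the joint law of $(s,W)$ when $W$, given $s$, has mean $\xi+\tau\sum_js_ju_j$. The focus parameters are then $\nu+\tau Rs$. Put $D_j=T_j-\nu_j$, with $\nu$ its value at the fixed point $\xi$. Given $s$, the likelihood ratio with respect to ${\rm pr}_\xi$ is

$$L_s=\exp(\tau s^{\rm T}D-\tau^2s^{\rm T}Rs/2).$$

Let $\Omega$ be the event that

$$\max_j|(Rs)_j|\le1+\zeta,\qquad|Rs|^2\le m^{1/4+\zeta},\qquad\max_{j:s_j\ne0}|(Rs)_j-s_j|\le\zeta.$$

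**LEMMA A1.** *If $\rho=m^{o(1)}$, then $Q(\Omega)\to1$, and the total variation distance between the laws of $W$ under $Q$ and ${\rm pr}_\xi$ tends to zero.*

*Proof.* The second and third conditions in $\Omega$ hold with probability tending to one by Markov's inequality, since

$$E|Rs|^2\le m\vartheta\rho=m^{1/4+o(1)},\qquad E\sum_{j:s_j\ne0}\{(Rs)_j-s_j\}^2\le m\vartheta^2\rho=m^{-1/2+o(1)}.$$

For the first, fix $j$ and put $g=(\log m)^{-2}$. At most $\rho/g^2$ indices $i$ have $|R_{ij}|>g$. The probability that two of them have $s_i\ne0$ is at most $(\vartheta\rho/g^2)^2=m^{-3/2+o(1)}$. Otherwise they contribute at most one to $|(Rs)_j|$. By Bernstein's inequality, the remaining indices contribute more than $\zeta$ with probability at most

$$2\exp\{-\zeta^2/(2\vartheta\rho+2g\zeta/3)\}\le m^{-2}.$$

A union bound over $j$ gives $Q(\Omega)\to1$.

Next, $E_\xi(L_sL_{s'})=\exp(\tau^2s^{\rm T}Rs')$. Fix $s\in\Omega$ and average over an independent, unconditioned copy $s'$. For $|y|\le1+\zeta$ we have $\cosh(\tau^2y)-1\le y^2e^{\tau^2(1+\zeta)}$. The average is therefore

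$$\prod_j\left(1+\vartheta[\cosh\{\tau^2(Rs)_j\}-1]\right)\le\exp\left\{m^{-1/2+\zeta+2t^2(1+\zeta)}\right\}=1+o(1),$$

by (A1). Hence the likelihood ratio of the mixture conditioned on $\Omega$ has second moment at most $\{1+o(1)\}/Q(\Omega)$, which tends to one. That mixture approaches ${\rm pr}_\xi$ in total variation. Removing the conditioning adds at most $1-Q(\Omega)$ to the distance. □

*Proof of Theorem 3.* We regard any auxiliary randomization as part of the data. Define the data-dependent set

$$\mathcal B^+=\left\{j:\ |D_j|\le a^{1/2},\ \ C_j\cap[\nu_j+(\tfrac12-\eta)a,\infty)=\emptyset\right\},$$

and define $\mathcal B^-$ in the same way with the half-line $(-\infty,\nu_j-(\tfrac12-\eta)a]$. Let $E^\pm$ be the event that $\mathcal B^\pm$ has at least $\eta m/3$ elements. Let $U$ be the number of $j\in\mathcal B^+$ with $s_j=1$.

On $\Omega$, an index with $s_j=1$ has parameter at least $\nu_j+\tau(1-\zeta)\ge\nu_j+(1/2-\eta)a$. Thus $\Omega$ and joint coverage together imply $U=0$.

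Changing $s_j$ from zero to one, with the data held fixed, multiplies the joint density under $Q$ by

$$w_j=\frac{\vartheta}{2(1-\vartheta)}\exp\{\tau D_j-\tau^2/2-\tau^2(Rs)_j\}.$$

This change leaves $\mathcal B^+$ unaltered. Each configuration with $U=1$ arises in exactly one such way from a configuration with $U=0$ and an index $j\in\mathcal B^+$. Therefore

$$E_Q\Big\{1(U=0)\sum_{j\in\mathcal B^+,\,s_j=0}w_j\Big\}=Q(U=1)\le1.\tag{A2}$$

On $\Omega$, only $o(m)$ indices have $|(Rs)_j|>\zeta$. Since $\zeta<1/2$, these include all indices with $s_j\ne0$. On $\Omega\cap E^+$, the sum in (A2) is therefore at least

$$\frac{\eta m}4\,\frac\vartheta2\exp(-\tau a^{1/2}-\tau^2/2-\tau^2\zeta)=m^{1/4-t^2(1+2\zeta)-o(1)},$$

which tends to infinity by (A1). It follows that $Q(\Omega\cap E^+\cap\{U=0\})\to0$. The same argument, with signs reversed, applies to $E^-$.

By (4), joint coverage has $Q$-probability at least $1-\varepsilon$. Hence $Q(E^+\cup E^-)\le\varepsilon+o(1)$, and Lemma A1 gives the same bound under ${\rm pr}_\xi$. Under ${\rm pr}_\xi$, Markov's inequality shows that only $o_P(m)$ indices have $|D_j|>a^{1/2}$. For every other index outside $\mathcal B^+\cup\mathcal B^-$, the interval $C_j$ meets both half-lines, and so contains the stated interval. □

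*Coverage and length of the adaptive intervals.*

*Proof of Theorem 4.* (i) Let $G_\nu$ be the empirical distribution of the $\nu_j$, so that $E(N_J)=mf_{G_\nu}(J)$. Expand $1(T_j\in J)$ in orthonormal Hermite polynomials of $T_j-\nu_j$, and collect the coefficients of degree $k$ in a vector $h_k\in\mathbb R^m$. Then

$${\rm var}(N_J)=\sum_{k\ge1}h_k^{\rm T}R^{\circ k}h_k,$$

where $\circ$ denotes the entrywise product. For $k\ge2$, Schur's product theorem gives $\lambda I-R^{\circ k}=(\lambda I-R)\circ R^{\circ(k-1)}\ge0$. Thus

$${\rm var}(N_J)\le\lambda\sum_j{\rm var}\{1(T_j\in J)\}\le\lambda E(N_J).$$

Since $(x^{1/2}-y^{1/2})^2\le(x-y)^2/y$, Markov's inequality yields

$${\rm pr}_\xi(G_\nu\notin\hat{\mathcal G})\le\varepsilon/(2\log m)\le\varepsilon/2.\tag{A3}$$

Put $n_J=mG_\nu(J)$. If $G_\nu\in\hat{\mathcal G}$, then $\hat n(J)\ge n_J$ for all $J$. For $\nu_j\in J$,

$${\rm pr}\{|T_j-\nu_j|>c(n_J)\}\le e^{-c(n_J)^2/2}=\varepsilon/(2Mn_J).$$

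These probabilities sum over $j$ to at most $\varepsilon/2$, which proves (i).

(ii) Choose a cell boundary $x_0$ between $(1+\eta_m)a$ and $(1+\eta_m)a+1$. Let $F$ be the union of the cells outside $[-x_0,x_0)$. The expected number of $T_j$ in $F$ is at most $m^{\eta_m}+1$. Markov's inequality and the triangle inequality in the definition of $\hat{\mathcal G}$ then give a deterministic sequence $\Lambda_m=m^{o(1)}$, with $\Lambda_m\ge1$, such that with probability tending to one

$$mf_G(F)\le\Lambda_m\quad\text{for all }G\in\hat{\mathcal G}.$$

For any real $t$, put $y=(x_0-|t|)_+$. Bounded cells have width at most one, and the two unbounded cells lie in $F$. Hence

$$f_G(F)\ge G(J_t)\{1-\Phi(y+1)\}\ge G(J_t)\phi(y+2).$$

On the event above, $\hat n(J_t)\le\Lambda_m/\phi(y+2)$ for all $t$. Every $t$ in (7) therefore satisfies

$$|T_j-t|\le(a-|t|)_++e_m,\tag{A4}$$

where $e_m=o(a)$ is deterministic.

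If $|T_j|>a+e_m$, then (A4) excludes all $|t|\le a$, so $|\hat C_j|\le2e_m$. Suppose instead that $|T_j|\le a+e_m$. For $|t|\le a$, (A4) gives $|2t-T_j|\le|t|+|t-T_j|\le a+e_m$. For $|t|>a$, it gives $|2t-T_j|\le|T_j|+2e_m\le a+3e_m$. Thus $|\hat C_j|\le a+3e_m$, and both assertions follow. □

*Optimality for every mixing distribution.* Define the squared Hellinger distance and its grouped version by

$$\mathcal H^2(G,G')=\int(f_G^{1/2}-f_{G'}^{1/2})^2,\qquad h^2(G,G')=\sum_J\{f_G(J)^{1/2}-f_{G'}(J)^{1/2}\}^2.$$

We first show that grouping loses little information.

**LEMMA A2.** *If $G$ is supported on $[-B,B]$ and $G'$ is any distribution, then*

$$\mathcal H^2(G,G')\le C(\log m)^2h^2(G,G')+m^{-2}.$$

*Proof.* Put $v=f_{G'}-f_G$, $\omega=m^{-10}$, $g=f_G+f_{G'}+\omega$ and $k=\lceil\log m\rceil$. Fix a block $\Gamma$, of length $l\le1/a$.

Fourier inversion gives $|\phi^{(k)}|\le(k!)^{1/2}$. On $\Gamma$, the function $v$ therefore differs from a Taylor polynomial $P$ of degree less than $k$ by at most $2a^{-k}\le\omega$. Markov's inequality for polynomials gives $\sup_\Gamma|P'|\le2k^2l^{-1}\sup_\Gamma|P|$. Hence $P$ varies by at most $\sup_\Gamma|P|/4$ within a cell. Let $J$ be a cell whose closure contains a maximizer of $|P|$. Then

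$$\sup_\Gamma|v|\le\frac4{3\Delta}\left|\int_Jv\right|+3\omega.$$

Splitting the mixture integrals at distance $4a$ gives

$$|g'|\le4a(f_G+f_{G'})+8a\phi(4a)\le4ag.$$

Thus $g$ varies by a factor of at most $e^4$ on $\Gamma$. Also $g\ge\omega$ and $(f_G^{1/2}-f_{G'}^{1/2})^2\le2v^2/g+\omega$. Combining these bounds,

$$\int_\Gamma(f_G^{1/2}-f_{G'}^{1/2})^2\le C\frac l\Delta\,\frac{(\int_Jv)^2}{f_G(J)+f_{G'}(J)}+Cl\omega\le Ck^2\{f_G(J)^{1/2}-f_{G'}(J)^{1/2}\}^2+Cl\omega.$$

On an unbounded cell $J$, the integral is at most

$$f_G(J)+f_{G'}(J)\le3f_G(J)+2\{f_G(J)^{1/2}-f_{G'}(J)^{1/2}\}^2,$$

and $f_G(J)\le1-\Phi(B)\le\omega$. Summing over the blocks and the two unbounded cells completes the proof. □

*Proof of Theorem 5.* Put $\ell=\log\log m$. All bounds below are uniform in $G$ and in the honest family.

*Step 1: deterministic envelopes.* Let $\Lambda=8M\log m/\varepsilon$ and

$$\mathcal N=\{G':mh^2(G,G')\le\Lambda\},\qquad n^*(J)=\sup_{G'\in\mathcal N}mG'(J).$$

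Mixing $G$ with a point mass of weight $1/m$ shows that $n^*(J)\ge1$. Under ${\rm pr}_G$ the $T_j$ are independent with density $f_G$. By Markov's inequality,

$$\sum_J[N_J^{1/2}-\{mf_G(J)\}^{1/2}]^2\le M\log m$$

with probability tending to one. On this event the triangle inequality gives $\hat{\mathcal G}\subset\mathcal N$.

Write $c^*(t)=c\{n^*(J_t)\}$ and

$$V^\pm(x)=\sup\{\pm(t-x):\ |t-x|\le c^*(t)\}.$$

Then $0\le V^\pm\le c(m)$. With probability tending to one, for all $j$,

$$\hat C_j\subset[T_j-V^-(T_j),\,T_j+V^+(T_j)],\qquad|T_j|\le B+3a.\tag{A5}$$

*Step 2: one undetectable alternative.* For each cell choose $G_J\in\mathcal N$ with $mG_J(J)\ge n^*(J)/2$. Put

$$G^\circ=(1-\varpi)G+\frac\varpi M\sum_JG_J,\qquad\varpi=\{\Lambda(\log m)^3\}^{-1}.$$

Convexity of the squared Hellinger distance and Lemma A2 give $m\mathcal H^2(G,G^\circ)=O(1/\log m)$. The laws of the data under ${\rm pr}_G$ and ${\rm pr}_{G^\circ}$ are therefore at total variation distance $o(1)$. Moreover, for every cell,

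$$G^\circ(J)\,\phi[c\{n^*(J)\}]\ge\frac{\varpi\varepsilon}{4(2\pi)^{1/2}M^2m}\ge\frac1{m(\log m)^{18}}.\tag{A6}$$

*Step 3: values that cannot be excluded.* For $1\le s\le c(m)$, put $d(s)=\Delta+20\ell/s$, and define

$$\Sigma(x)=\big\{s\in[1,c(m)]:\ V^+\{x-d(s)\}>s+d(s)+\Delta\big\},\qquad V_0^+(x)=|\Sigma(x)|.$$

If $s\in\Sigma(x)$, there is a $t$ with

$$s+\Delta<t-x\le c^*(t)-d(s).$$

In particular $s<V^+(x)$, so $V_0^+\le V^+$.

If also $|x|\le B+3a$, the cell $J_t$ is bounded. Every $t'\in J_t$ then satisfies $s<t'-x\le c^*(t)-20\ell/s$, and hence

$$\phi(t'-x)\ge\phi\{c^*(t)\}\,e^{20\ell}.$$

Bayes' formula, (A6) and the bound $f_{G^\circ}\le1$ now give

$${\rm pr}_{G^\circ}(\nu_j>x+s\mid T_j=x)\ge(\log m)^2/m\qquad\{s\in\Sigma(x),\ |x|\le B+3a\}.\tag{A7}$$

Let $T$ have density $f_G$. For $d\ge0$, the laws of $T$ and $T-d$ are at total variation distance at most $d$. Therefore

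$$E\,V_0^+(T)\ge\int_1^{c(m)}\big[{\rm pr}\{V^+(T)>s+20\ell+2\Delta\}-d(s)\big]\,ds\ge E\,V^+(T)-C\ell^2,$$

where we used $\Delta c(m)\le2$ and $\log c(m)\le\ell$.

Define $V_0^-$ by reflection, and put $\Psi=V^+-V_0^++V^--V_0^-$. Then $0\le\Psi\le2c(m)$ and $E\Psi(T)\le C\ell^2$. By Chebyshev's inequality,

$$m^{-1}\sum_j\Psi(T_j)\le C\ell^2\tag{A8}$$

with ${\rm pr}_G$-probability tending to one. By Step 2, (A5) and (A8) also hold with ${\rm pr}_{G^\circ}$-probability tending to one.

*Step 4: use of honesty.* Work under $G^\circ$. Given the data and any auxiliary randomization, the $\nu_j$ are independent. Let $\varrho_j$ be the conditional probability that $\nu_j\notin C_j$. The conditional probability of joint coverage is

$$\prod_j(1-\varrho_j)\le\exp\Big(-\sum_j\varrho_j\Big).$$

By (4), with probability at least $1-\varepsilon-1/m$, all intervals cover and $\sum_j\varrho_j\le\log m$. On this event at most $m/\log m$ indices have $\varrho_j\ge(\log m)^2/m$. Call these indices exceptional.

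Suppose that (A5) also holds and that $j$ is not exceptional. By (A7), $\sup C_j>T_j+s$ for every $s\in\Sigma(T_j)$. Thus $\sup C_j\ge T_j+V_0^+(T_j)$ whenever $V_0^+(T_j)>0$. Coverage gives $\sup C_j\ge\nu_j$ in any case. Hence

$$\sup C_j\ge T_j+V_0^+(T_j)-|T_j-\nu_j|.$$

Combining this with the corresponding bound for $\inf C_j$ and with (A5), we obtain

$$|\hat C_j\setminus C_j|\le\Psi(T_j)+2|T_j-\nu_j|.$$

The exceptional indices add at most $2c(m)/\log m=o(1)$ to the mean over $j$. Also $m^{-1}\sum_j|T_j-\nu_j|\le1$ with probability tending to one. By (A8), the event in the theorem has ${\rm pr}_{G^\circ}$-probability at least $1-\varepsilon-o(1)$. This event depends only on the data and the auxiliary randomization, so Step 2 transfers the bound to ${\rm pr}_G$. □

*Proof of Corollary 2.* The first claim follows from Theorem 4(ii).

For the second, $me^{-B}\to0$, so Theorem 5 applies after conditioning $G$ on $[-B,B]$. Each cell within $[-2a,2a]$ contains on average at least $m\Delta e^{-2a}/2=m^{1-o(1)}$ of the $\nu_j$. By Chebyshev's inequality and (A3), with probability tending to one, $\hat n(J)\ge m^{1-o(1)}$ for all these cells. Every $j$ with $|T_j|\le a/2$ then has $|\hat C_j|\ge\{2-o(1)\}a$. All but $o_P(m)$ indices are of this kind, and Theorem 5 completes the proof. □

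## REFERENCES

ARMSTRONG, T. B., KOLESÁR, M. & PLAGBORG-MØLLER, M. (2022). Robust empirical Bayes confidence intervals. *Econometrica* **90**, 2567–602.

BACHOC, F., PREINERSTORFER, D. & STEINBERGER, L. (2020). Uniformly valid confidence intervals post-model-selection. *Ann. Statist.* **48**, 440–63.

BARAUD, Y. (2004). Confidence balls in Gaussian regression. *Ann. Statist.* **32**, 528–51.

BERAN, R. & DÜMBGEN, L. (1998). Modulation of estimators and confidence sets. *Ann. Statist.* **26**, 1826–56.

BERK, R., BROWN, L., BUJA, A., ZHANG, K. & ZHAO, L. (2013). Valid post-selection inference. *Ann. Statist.* **41**, 802–37.

BOUCHERON, S., LUGOSI, G. & MASSART, P. (2013). *Concentration Inequalities*. Oxford: Oxford University Press.

BROWN, L. D., CASELLA, G. & HWANG, J. T. G. (1995). Optimal confidence sets, bioequivalence, and the limaçon of Pascal. *J. Am. Statist. Assoc.* **90**, 880–9.

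CLAESKENS, G. & CARROLL, R. J. (2007). An asymptotic theory for model selection inference in general semiparametric problems. *Biometrika* **94**, 249–65.

DONOHO, D. & JIN, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* **32**, 962–94.

GENOVESE, C. & WASSERMAN, L. (2008). Adaptive confidence bands. *Ann. Statist.* **36**, 875–905.

HJORT, N. L. & CLAESKENS, G. (2003). Frequentist model average estimators (with Discussion). *J. Am. Statist. Assoc.* **98**, 879–99.

HOFF, P. D. & YU, C. (2019). Exact adaptive confidence intervals for linear regression coefficients. *Electron. J. Statist.* **13**, 94–119.

IGNATIADIS, N. & WAGER, S. (2022). Confidence intervals for nonparametric empirical Bayes analysis. *J. Am. Statist. Assoc.* **117**, 1149–66.

INGSTER, YU. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Meth. Statist.* **6**, 47–69.

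KABAILA, P. & LEEB, H. (2006). On the large-sample minimal coverage probability of confidence intervals after model selection. *J. Am. Statist. Assoc.* **101**, 619–29.

LI, K.-C. (1989). Honest confidence regions for nonparametric regression. *Ann. Statist.* **17**, 1001–8.

OLIVEIRA, N. L., LEI, J. & TIBSHIRANI, R. J. (2021). Unbiased risk estimation in the normal means problem via coupled bootstrap techniques. arXiv:2111.09447.

PÖTSCHER, B. M. (2006). The distribution of model averaging estimators and an impossibility result regarding its estimation. *IMS Lecture Notes Monogr. Ser.* **52**, 113–29.

PRATT, J. W. (1961). Length of confidence intervals. *J. Am. Statist. Assoc.* **56**, 549–67.

VAN DER VAART, A. W. (1998). *Asymptotic Statistics*. Cambridge: Cambridge University Press.

YU, C. & HOFF, P. D. (2018). Adaptive multigroup confidence intervals with constant coverage. *Biometrika* **105**, 319–35.

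ZRNIC, T. & FITHIAN, W. (2024). Locally simultaneous inference. *Ann. Statist.* **52**, 1227–53.
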